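# Momentum Deviation in Federated Learning from a Single Averaging Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), clients take several steps between communications, and the momentum drifts away from that of a centralized optimizer. Jin et al. (2022) used matrix differential inequalities to bound this drift by $O(e^{\lambda t})$ for local momentum and by $O(t^2)$ for the global momentum of FedDA. This note gives a simpler proof. First, the drift is a weighted average of gradient differences, so it is bounded. Both rates follow at once, in a stronger form. Second, one scalar identity yields the explicit inequalities behind the two rates. Finally, a two-client example shows that our exponent and prefactor in those inequalities are optimal.

## 1. Introduction

FL methods such as FedAvg (McMahan et al., 2017) save communication by letting each client run several iterations on its own data. When the optimizer is SGD with momentum (SGDM), it is natural to ask how far the momentum moves from its centralized counterpart during one round.

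Earlier comparisons with the centralized trajectory are of two kinds. (1) Discrete analyses. Liu et al. (2020) bound the gap through the characteristic roots of a second-order recurrence. (2) Continuous analyses. Jin et al. (2022) model the optimizers by ordinary differential equations (ODEs) and introduce FedDA, in which the momentum does not drive the local models. Their main theoretical result, proved in their Appendix A.3, gives the rate $O(e^{\lambda t})$ for local momentum and $O(t^2)$ for FedDA. We know of no other proof of it.

That proof treats the two methods separately. For each, it differentiates the norms of the deviations, forms a $2\times2$ system of differential inequalities, computes its eigenvalues, estimates a matrix exponential, and applies variation of constants to the system.

None of these steps is needed for the two rates. Both methods feed a bounded gradient difference into the same averaging operation, and an average of bounded vectors is bounded. Section 3 is the complete proof. It improves the rates to $O(1)$ for the momentum and $O(t)$ for the parameters.

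To cover the result at full strength, Section 4 also states the explicit inequalities of Jin et al., and Appendix A.2 derives them from one scalar identity. The proofs use only elementary calculus. Credit for the ingredients is given in Appendix A.1.

## 2. Preliminaries and Notations

There are $M$ clients with weights $p_i\ge0$, where $\sum_i p_i=1$. Client $i$ has gradient field $g^i:\mathbb R^d\to\mathbb R^d$, and $g=\sum_i p_ig^i$. The learning rate is $\eta>0$, the momentum parameter is $\beta\in[0,1)$, and
$$a=(1-\beta)/\eta .$$
Iteration $t$ corresponds to time $\tau=t\eta$, and a prime denotes $d/d\tau$. The assumptions are those of Jin et al.

1. (Lipschitz Gradient) Every $g^i$ is $L_g$-Lipschitz. We write $\ell_i=\|\nabla g^i\|_\infty\le L_g$ for its least Lipschitz constant.
2. (Bounded Gradient) $G=\max_i\|g^i\|_\infty<\infty$.

Centralized SGDM is the system
$$m'=a\big(g(W)-m\big),\qquad W'=-m. \tag{1}$$
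Local momentum on client $i$ is
$$(m^i)'=a\big(g^i(W^i)-m^i\big),\qquad (W^i)'=-m^i. \tag{2}$$
FedDA, with server factor $\alpha=1$ as in the original result, is
$$(\bar W^i)'=-g^i(\bar W^i),\qquad \bar m'=a\Big(\sum_i p_ig^i(\bar W^i)-\bar m\Big),\qquad \bar W'=-\bar m. \tag{3}$$
All momenta start at $m_0$ and all parameters at $W_0$. By Assumption 1, each system has a unique $C^1$ solution on $[0,\infty)$. The deviations to be bounded are
$$D_i=\|m^i-m\|+\|W^i-W\|,\qquad \bar D=\|\bar m-m\|+\|\bar W-W\|.$$

## 3. Averaging of Gradients and Deviation Rates

If $f$ is continuous and $z'=a(f-z)$, then integrating $(e^{a\tau}z)'=ae^{a\tau}f$ gives
$$z(\tau)=e^{-a\tau}z(0)+\int_0^\tau ae^{-a(\tau-s)}f(s)\,ds. \tag{4}$$
The weights are nonnegative and sum to one, so $\|z(\tau)\|\le\max\{\|z(0)\|,\sup\|f\|\}$.

Let $(x,y)$ be either $(m^i-m,\,W^i-W)$ or $(\bar m-m,\,\bar W-W)$. Subtracting Eq.(1) from Eq.(2) or Eq.(3) gives the same system in both cases:
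$$x'=a(f-x),\qquad y'=-x,\qquad x(0)=y(0)=0. \tag{5}$$
Here $f=g^i(W^i)-g(W)$ for local momentum, and $f=\sum_i p_ig^i(\bar W^i)-g(W)$ for FedDA.

In both cases $\|f\|\le2G$. Eq.(4) therefore gives $\|x\|\le 2G$, and integration gives $\|y(\tau)\|\le2G\tau$. This proves the following.

**Theorem 1 (rates).** *For all $t\ge0$, both $\|m^i-m\|$ and $\|\bar m-m\|$ are at most $2G$, and*
$$D_i(t\eta)\le 2G(1+\eta t),\qquad \bar D(t\eta)\le2G(1+\eta t).$$
*In particular, as $t\to\infty$, (1) local momentum has deviation $O(e^{\kappa t})$ for every $\kappa>0$, and (2) FedDA has deviation $O(t^2)$.*

Jin et al. also describe $\|m^i-m\|$ as growing exponentially. Their argument gives only an upper bound, and Theorem 1 shows that exponential growth is impossible under their assumptions. The $O(e^{\lambda t})$ claim must therefore be read as an upper bound.

## 4. Explicit Deviation Bounds: Local Momentum and FedDA+SGDM

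Jin et al. obtain their rates from two inequalities that carry extra information for short rounds or similar clients. These involve
$$R(\tau)=g(W(\tau))-g^i(W(\tau)),\qquad C^*=\max_i\,\ell_i\big(\|g^i\|_\infty+\|m_0\|+\|g\|_\infty\big).$$
Let $c=\max\{1-\beta,\eta\}$, and let $\lambda\ge0$ solve
$$\lambda(a+\lambda)=aL_g. \tag{6}$$

**Theorem 2 (explicit bounds).** *For all real $t\ge0$,*
$$D_i(t\eta)\le\frac c\eta\int_0^{t\eta}e^{\lambda(t\eta-s)}\|R(s)\|\,ds, \tag{7}$$
$$\bar D(t\eta)\le c\,\frac{C^*\eta}{2}\,t^2. \tag{8}$$

The proof is in Appendix A.2.

**Comparison with the original inequalities.** Jin et al. introduce two unspecified constants bounding matrix exponentials, and omit them from their final displays. The factor $c$ takes their place.

- Their FedDA bound is printed as $C^*\eta t^2/2$. Eq.(8) implies it whenever $\eta\le1$.
- Their local bound is printed with prefactor $1/\eta$ and, in the same display, with $(1-\beta)/\eta$. Eq.(7) gives the first when $\eta\le1$ and the second when $\eta\le1-\beta$.
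- The top eigenvalue of their matrix is our $\lambda=\big(\sqrt{(1-\beta)^2+4(1-\beta)\eta L_g}-(1-\beta)\big)/(2\eta)$. Their printed formula lacks the $\eta$ under the root. For $\eta\le1$ the printed value is at least $\lambda$, so Eq.(7) holds with it too.

Theorem 2 holds for every $\eta>0$. The next section shows that, outside the ranges just listed, the corrections are necessary.

## 5. Examples

This section tests the sharpness of Theorem 2. It is not used in the proofs.

**Setting.** Take $d=1$, $m_0=W_0=0$, and two clients $\pm$ of equal weight. Fix $L=L_g>0$ and a horizon $T$. Let $h(w)$ be $1+Lw$ clipped to $[-e^{LT},e^{LT}]$, and put $g^\pm=\pm h$. Both assumptions hold. Since $g=0$, we have $m=W=0$, $|R|=1$ and $C^*=Le^{LT}$.

**The exponent is optimal.** Put $U=-m^-$ and $V=W^-$. Without clipping, Eq.(2) reads $U'=a(1+LV-U)$, $V'=U$. Using Eq.(6), its solution satisfies
$$U=\frac{a\,(e^{\lambda\tau}-e^{-(a+\lambda)\tau})}{a+2\lambda}\ge0,\qquad U+(a+\lambda)V=\frac a\lambda\,(e^{\lambda\tau}-1).$$
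It follows that $1\le1+LV\le e^{\lambda\tau}$. Since $\lambda=L-\lambda^2/a<L$, clipping is indeed inactive on $[0,T]$. Thus $D_-(T)$ has order $e^{\lambda T}$ as $T\to\infty$. No smaller exponent works in Eq.(7) with a prefactor independent of $G$.

**The prefactor is optimal.** On $[0,T]$, the FedDA clients satisfy $h(\bar W^\pm)=e^{\mp L\tau}$. The input in Eq.(5) is therefore $f=-\sinh(L\tau)$ for FedDA, and $f=-(1+LV)$ for local momentum. Both have constant sign, so Eq.(4) gives the exact formula
$$|x(T)|+|y(T)|=\int_0^Tk(T-s)\,|f(s)|\,ds,\qquad k(r)=1+(a-1)e^{-ar}.$$
Let $L\to0$ with $T$ fixed. Then $\lambda\to0$. Uniformly on $[0,T]$, we have $|f|\to1$ for local momentum and $|f(s)|/C^*\to s$ for FedDA. Hence both ratios
$$\frac{D_-(T)}{\int_0^Te^{\lambda(T-s)}|R(s)|\,ds},\qquad \frac{\bar D(T)}{C^*T^2/2}$$
converge to weighted averages of $k$ on $[0,T]$. These averages tend to $a$ as $T\to0$ and to $1$ as $T\to\infty$. Since $\max\{a,1\}=c/\eta$, the factor $c$ cannot be lowered in Eq.(7) or Eq.(8).

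## 6. Conclusions

The deviation theorem for FedDA follows from the fact that momentum is an average. First, this fact alone proves both rates and improves them. Second, one scalar identity recovers the explicit bounds with optimal prefactor and exponent. Finally, Theorem 1 gives the same bound for both methods, so the contrast between the exponential and quadratic estimates does not establish a gap between their true growth rates.

## A. Appendix

### A.1. Related Work

The closest work is Jin et al. (2022), to whom the models, the assumptions and the form of Eqs.(7) and (8) are due. They already use Eq.(4) to bound the centralized momentum, and our bound on $\|\bar W^i-W\|$ below is the same elementary estimate as theirs. The main change here is to apply Eq.(4) to the deviation itself. Liu et al. (2020, Proposition 1) prove a discrete exponential bound for averaged local momentum. Yu et al. (2019) prove convergence of local SGDM without bounded gradients.

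The ingredients are standard. Momentum as a weighted average of past gradients is developed in continuous time by Orvieto et al. (2019). Bounding client drift by gradient size times elapsed time is common in analyses of local SGD (Stich, 2019). Combining momentum and position so that the damping cancels is a familiar device for the heavy-ball method (Ghadimi et al., 2015). The function $E$ below is a linear Lyapunov function of the kind used for positive systems (Rantzer, 2012). Its weights form a left eigenvector of the matrix of Jin et al., although the proof does not use this fact.

### A.2. Proof of the Explicit Deviation Bounds

With $x,y,f$ as in Eq.(5), define the nonnegative $C^1$ functions
$$u(\tau)=\int_0^\tau ae^{-a(\tau-s)}\|f(s)\|\,ds,\qquad v(\tau)=\int_0^\tau u(s)\,ds.$$
Eq.(4) gives $\|x\|\le u$, and hence $\|y\|\le v$. Since $u'=a\|f\|-au$ and $v'=u$, we have the identity
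$$(u+av)'=a\|f\|. \tag{9}$$
Also, because $\max\{a,1\}=c/\eta$,
$$\|x\|+\|y\|\le u+v\le\frac c\eta\cdot\frac{u+av}{a}. \tag{10}$$

**Local momentum.** Here $f=g^i(W^i)-g^i(W)-R$, so $\|f\|\le L_gv+\|R\|$. Put $E=u+(a+\lambda)v$. By Eqs.(9) and (6),
$$E'=a\|f\|+\lambda u\le aL_gv+\lambda u+a\|R\|=\lambda E+a\|R\|.$$
Multiplying by $e^{-\lambda\tau}$ and integrating from $E(0)=0$ gives
$$u(\tau)+av(\tau)\le E(\tau)\le a\int_0^\tau e^{\lambda(\tau-s)}\|R(s)\|\,ds.$$
Substituting this into Eq.(10) proves Eq.(7).

**Global momentum in FedDA.** The point $\bar W^i$ moves at speed at most $\|g^i\|_\infty$. By Eq.(4), $W$ moves at speed at most $\|m_0\|+\|g\|_\infty$. They start at the same point, so
$$\|f(s)\|\le\sum_i p_i\,\ell_i\,\|\bar W^i(s)-W(s)\|\le C^*s.$$
Integrating Eq.(9) and substituting into Eq.(10) gives
$$\bar D(t\eta)\le\frac c\eta\int_0^{t\eta}C^*s\,ds=c\,\frac{C^*\eta}{2}\,t^2,$$
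which is Eq.(8). $\blacksquare$
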